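# THE WOLFE SEARCH ALONG A CONSTRAINT CURVE IS COMPLETE FOR PLS ∩ PPADS

Claude

*Autonomous unpublished manuscript*

**Résumé.** Sur une droite, les conditions de Wolfe se réalisent par dichotomie. On détermine ici leur complexité sur une courbe définie par $n-1$ équations polynomiales en $n$ variables, dont un point est donné, les coefficients et les tolérances étant écrits en binaire. Trouver un point presque admissible qui les vérifie, la corde remplaçant l'arc, est un problème complet pour la classe PLS ∩ PPADS. Il en va de même de la recherche d'un point presque stationnaire. La difficulté subsiste pour un critère linéaire sur une intersection compacte et lisse de quadriques. Si le point doit être relié au point de départ, ces problèmes deviennent PSPACE-complets.

**Abstract.** On a straight line, Wolfe's conditions can be met by bisection. We determine how hard it is to meet them on a curve defined by $n-1$ polynomial equations in $n$ variables, when a point of the curve is given and the coefficients and tolerances are written in binary. Finding a nearly feasible point that satisfies them, with the chord in place of the arc, is complete for the class SOPL = PLS ∩ PPADS. So is finding an approximate stationary point. Both problems are already hard for a linear objective on a compact nonsingular intersection of quadrics. If the point must be connected to the starting point, as in a search that follows the curve, they become complete for polynomial space.

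## 1. Introduction

We consider equality constrained problems with one degree of freedom:

$$\min\{f(x) : x\in\mathbb R^n,\ c(x)=0\},\qquad c:\mathbb R^n\to\mathbb R^{n-1}. \tag{1.1}$$

Let $A(x)$ be the Jacobian matrix of $c$, and define its vector of cofactors $\zeta(x)$ by

$$\zeta(x)^Tv=\det\begin{pmatrix}A(x)\\ v^T\end{pmatrix}\quad\text{for all } v\in\mathbb R^n. \tag{1.2}$$

This vector is nonzero exactly when $A(x)$ has full rank. In that case $Z(x):=\zeta(x)/\|\zeta(x)\|$ spans the kernel of $A(x)$, and the *reduced gradient* is the number $g(x):=Z(x)^T\nabla f(x)$. Its absolute value is the usual stationarity measure $\min_\lambda\|\nabla f(x)+A(x)^T\lambda\|$. We set $g(x):=0$ where $\zeta(x)=0$. Norms are Euclidean unless marked otherwise.

To keep the matrices of reduced secant methods positive definite, Gilbert (1988) carried the step-size rule of Wolfe (1969) over to the constraint manifold. In the present setting, his *longitudinal search* starts from a point $y$ and follows the solution of $\dot x(\tau)=-g(y)Z(x(\tau))$, $x(0)=y$. It looks for $\tau>0$ such that

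$$f(x(\tau))\le f(y)-\alpha_1\tau\, g(y)^2, \tag{1.3}$$

$$g(x(\tau))\,g(y)\le\alpha_2\, g(y)^2, \tag{1.4}$$

where $0<\alpha_1<\alpha_2<1$. He showed that a polygonal version of this search, run on a penalty function, stops after finitely many trials unless the penalty function tends to $-\infty$ or the search tends to the boundary of the domain. The technique was developed in Gilbert (1991, 1997) and Armand and Gilbert (2000).

On a straight line one has much more than finite termination. A bracket can be halved at each trial (Lemaréchal (1981)), and even an approximate stationary point costs only logarithmically many evaluations (Chewi, Bubeck and Salim (2023)). A curve has the same dimension, but its equations give no evident way of jumping to the middle of an arc. The aim of this paper is to determine whether some other procedure could do as well as bisection, and more precisely to find the complexity of the search.

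The answer is expressed with classes of search problems that always have a solution. In PLS, existence follows from the decrease of a potential. In PPAD and PPADS, it follows from the fact that a directed graph with in-degrees and out-degrees at most one, and with a source, has another end. Any other end is accepted in PPAD, and only a sink in PPADS (see Papadimitriou (1994)). It is known that

$$\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}\ \subseteq\ \mathrm{SOPL}=\mathrm{PLS}\cap\mathrm{PPADS}\ \subseteq\ \mathrm{PLS}. \tag{1.5}$$

The first equality is due to Fearnley, Goldberg, Hollender and Savani (2023) and the second to Göös et al. (2024,a). Each inclusion is strict relative to a suitable oracle (Göös et al. (2024,b)).

The two outer classes are familiar in optimization. Finding an approximate Karush-Kuhn-Tucker point on a polytope is CLS-complete, even for a quadratic function on a box (Fearnley et al. (2023, 2024)). Finding an approximate stationary point of a bounded smooth function of two or more free variables is PLS-complete (Hollender and Zampetakis (2023)).

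We show that one degree of freedom under polynomial constraints gives exactly the middle class. In particular, a single Wolfe search on an intersection of quadrics is at least as hard as the whole problem solved by gradient descent on a polytope. We know of no earlier SOPL-complete problem whose statement contains no circuit.

Section 2 states the problems and reduces them to the search for a sink in a layered graph. The difficulty there is to discretize a curve in high dimension in an exactly reversible way. Section 3 gives the converse reduction, in which a double covering of the paths produces turning points above the sinks and none above the sources. The theorems are collected in section 4.

Embedding the paths of a graph in a continuous problem goes back to Hirsch, Papadimitriou and Vavasis (1989), and to Hubáček and Yogev (2017) for paths carrying a potential. The evaluation of Boolean circuits on approximately extracted digits is also standard; see Fearnley et al. (2023).

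## 2. The longitudinal search problems

### 2.1. Statement of the problems

An instance consists of polynomials $f,c_1,\dots,c_{n-1}$ with rational coefficients, a rational point $y$ with $c(y)=0$, and positive rational numbers $R$ and $\eta$. It also contains either $\epsilon>0$ or $0<\alpha_1<\alpha_2<1$. Exponents are written in unary and all other numbers in binary. The *tube* is

$$X:=\{x\in\mathbb R^n:\|c(x)\|\le\eta\}.$$

A point $x\in X$ is *exceptional* if $\|x\|\ge R$ or $\|\zeta(x)\|\le\eta$. An instance without exceptional points is *regular*; its feasible set is then a compact smooth curve.

Each of the following problems asks for a rational point $x\in X$ that is exceptional or satisfies the stated conditions.

- STATIONARY: $|g(x)|\le\epsilon$.
- WOLFE: $g(x)g(y)\le\alpha_2\,g(y)^2$ and

$$f(x)\le f(y)-\alpha_1|g(y)|\,\|x-y\|. \tag{2.1}$$

- STRONG WOLFE: $|g(x)|\le\alpha_2|g(y)|$ and (2.1).

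The arc from $y$ to $x(\tau)$ has length $\tau|g(y)|$, so (1.3) implies (2.1). All the conditions above can be checked exactly in polynomial time, by squaring. Exceptional points are accepted only so that a solution always exists, and Theorem 2.2 will give one of polynomial length.

The class SOPL consists of the total search problems that reduce in polynomial time to the following one. This is the layered form used by Göös et al. (2024,a,b), up to the treatment of the last layer.

- SINK: We are given integers $N,T\ge1$ in binary and Boolean circuits $S,P$. The vertices are the pairs $(i,k)$ with $0\le i\le T$ and $0\le k<N$. There is an arc from $(i,k)$ to $(i+1,k')$ when $S(i,k)=k'$ and $P(i+1,k')=k$. The vertex $(0,0)$ has an outgoing arc. Find a *sink*, that is, a vertex with an incoming arc and no outgoing arc.

### 2.2. Naming the points of the curve

We now discretize STRONG WOLFE. Suppose that $y$ is not exceptional and that $\gamma:=|g(y)|>0$, since otherwise $y$ is a solution. Call a point $w$ *steep* if

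$$\|w\|<R,\qquad\|\zeta(w)\|>\eta,\qquad|g(w)|>\alpha_2\gamma .$$

The point $y$ is steep. Put $F:=(c,f)$. At a steep point,

$$\det F'(w)=\|\zeta(w)\|\,g(w),\qquad F'(w)^{-1}e_n=Z(w)/g(w). \tag{2.2}$$

Since $\gamma^2$ is a rational number of polynomial length, we can compute a rational $a\in\,]\alpha_1\gamma,\alpha_2\gamma[$ and an integer $K\ge\max(16,n,R,1/\eta)$, both of polynomial length, with the following properties:

- $1/a-1/(\alpha_2\gamma)\ge1/K$ and $1-\alpha_1\gamma/a\ge1/K$;
- on the ball of radius $R+2$, $F'$ is bounded by $K$ and is $K$-Lipschitz;
- $\|F'(w)^{-1}\|\le K$ at every steep point.

The last property comes from (2.2) and the bound $\|B^{-1}\|\le\|B\|^{n-1}/|\det B|$. Set

$$h:=K^{-6},\quad\rho:=K^{-11},\quad r:=1/(16K^2),\quad b_j:=(0,\dots,0,f(y)-jh).$$

A *root of level* $j$ is a point $p$ with $F(p)=b_j$, $\|p\|\le R+1$ and $\|F'(p)^{-1}\|\le2K$.

The roots will be the vertices of our graph. Each must receive the same finite name whether it is reached from above or from below. Plain rounding does not ensure this, since a root may be extremely close to a corner shared by $2^n$ cells. We use shifted grids, in the manner of Hochbaum and Maass (1985), together with a test that depends on the candidate alone.

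**Lemma 2.1.** *There is a polynomial time procedure $\mathrm{name}_j(x)$ with the following property. For each root $p$ of level $j$, it returns one and the same point for all rational $x$ with $\|x-p\|\le r$. This point belongs to $\frac{\rho}{n+1}\mathbb Z^n$ and lies within $K\rho$ of $p$.*

*Proof.* If $\|x-p\|\le r$, then $\|F'(x)^{-1}\|\le4K$. Hence a Newton step for $F=b_j$ divides the distance to $p$ by at least 8. Put $d:=\rho/(8(n+1))$. Polynomially many rounded Newton steps define a deterministic procedure $\nu_j$ such that $\|\nu_j(x)-p\|_\infty\le d$ for all such $x$. On other inputs it is stopped after polynomial time.

Consider the grids $G_i:=\rho\,\mathbb Z^n+\frac{i\rho}{n+1}(1,\dots,1)$, $0\le i\le n$. Their points are the centres of cubic cells of side $\rho$. Call a grid point $w$ *certified* if

$$\|\nu_j(w)-w\|_\infty\le\rho/2-3d .$$

Let $\mathcal C(p)$ be the set of certified points within $\rho$ of $p$ in the maximum norm.

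In each coordinate, the cell faces of the different grids are spaced by $8d$. So each coordinate of $p$ is closer than $4d$ to a face for at most one grid. There are $n$ coordinates and $n+1$ grids. Hence some grid has a point $w$ with $\|p-w\|_\infty\le\rho/2-4d$. This point is certified, and $\mathcal C(p)$ is not empty.

Conversely, if $w\in\mathcal C(p)$, then $\|p-w\|_\infty\le\rho/2-2d$. Thus $\|\nu_j(x)-w\|_\infty<\rho/2$, and $w$ is the unique point of its grid nearest to $\nu_j(x)$.

It follows that $\mathcal C(p)$ is obtained from any such $x$ by rounding $\nu_j(x)$ in each grid and keeping the certified results. Return its lexicographically first element. ∎

### 2.3. A reversible search

At level 0, only $y$ is *admissible*. At a level $j\ge1$, a point $w$ is admissible if it is steep and

$$\|F(w)-b_j\|\le K^2\rho,\qquad\mathrm{name}_j(w)=w,\qquad\|w-y\|\le jh/a. \tag{2.3}$$

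Admissibility can be tested in polynomial time. It implies $jh\le2KR+1$, so no point is admissible at level $T:=K^9$.

**Discrete longitudinal search:** (2.4)

1. set $j:=0$, $w:=y$
2. repeat:
   - 2.1. $w':=\mathrm{name}_{j+1}(w)$
   - 2.2. if $w'$ is not steep, then return $w'$
   - 2.3. else set $w:=w'$, $j:=j+1$

**Theorem 2.2.** *STATIONARY, WOLFE and STRONG WOLFE belong to SOPL. Moreover, a solution lying in the connected component of $y$ in $X$ can be computed in polynomial space.*

*Proof.* A solution of STRONG WOLFE solves WOLFE. If $\gamma>\epsilon$ and we take $\alpha_2\le\epsilon/\gamma$, it also solves STATIONARY; if $\gamma\le\epsilon$, the point $y$ does. So we treat STRONG WOLFE only.

Let $w$ be admissible at level $j$, and let $\|b-F(w)\|\le2h$. The map $x\mapsto x-F'(w)^{-1}(F(x)-b)$ sends the ball of centre $w$ and radius $4Kh$ into itself, and contracts it by a factor $1/2$. On this ball $\|F'(x)^{-1}\|\le2K$. Taking $b=b_j$ and $b=b_{j+1}$, we get roots $p$ and $p'$ of levels $j$ and $j+1$ with

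$$\|p-w\|\le2K^3\rho,\qquad\|p'-w\|\le4Kh .$$

By Lemma 2.1, $w':=\mathrm{name}_{j+1}(w)$ is the name of $p'$. Hence $\|F(w')-b_{j+1}\|\le K^2\rho$ and $\mathrm{name}_{j+1}(w')=w'$. Furthermore $\|w'-p\|\le6Kh\le r$. For $j\ge1$ this gives

$$\mathrm{name}_j(w')=\mathrm{name}_j(w)=w. \tag{2.5}$$

Let $\bar F$ be the mean of $F'$ on the segment $[p,p']$. Then $p'-p=-h\bar F^{-1}e_n$ and $\|\bar F^{-1}-F'(w)^{-1}\|\le8K^4h$. Using (2.2), we obtain

$$\|w'-w\|\le h\Big(\frac1{\alpha_2\gamma}+8K^4h\Big)+3K^3\rho\le h\Big(\frac1{\alpha_2\gamma}+\frac{11}{K^2}\Big)\le\frac ha .$$

So $w'$ satisfies (2.3) at level $j+1$. In particular $w'\in X$, and

$$f(y)-f(w')\ge(j+1)h-K^2\rho\ge(j+1)h\,\frac{\alpha_1\gamma}{a}\ge\alpha_1\gamma\|w'-y\| ,$$

which is (2.1). Therefore *either $w'$ is admissible at level $j+1$, or it is not steep and solves STRONG WOLFE.*

We can now define an instance of SINK. Encode the points of $\frac{\rho}{n+1}\mathbb Z^n$ of norm less than $R$ by integers, and encode $y$, at level 0, by the integer 0. Put $S(j,w):=w'$ when $w$ and $w'$ are both admissible, and give $S$ a value outside the range otherwise. Put $P(1,\cdot):=y$, and $P(j+1,\cdot):=\mathrm{name}_j(\cdot)$ for $j\ge1$.

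By (2.5), there is an arc from $(j,w)$ to $(j+1,w')$ whenever both points are admissible. If $(0,y)$ has no outgoing arc, we already have a solution. Otherwise, any sink $(j,w)$ is admissible, and its point $w'$ is a solution.

Finally, algorithm (2.4) follows the path issued from $(0,y)$ and uses polynomial space. Since $\|w'-w\|\le5Kh$, on each segment $[w,w']$ we have $\|c\|\le K^2\rho+K(5Kh)^2/8\le\eta$. The output is thus joined to $y$ inside $X$. ∎

## 3. The hard instances

Fix an instance of SINK. We first draw its paths in a lattice, then describe them by three equations in four unknowns, and finally replace these equations by quadratic ones. The letter $C$ denotes absolute constants.

### 3.1. The paths

Put $J:=10N$. An arc from $(i,k)$ to $(i+1,k')$ is represented by a token that moves in $\mathbb Z^2$ at the integer times $2iJ\le j\le2(i+1)J$. It starts at $(10k,10k)$. During the first $J$ steps, its second coordinate moves at unit speed to $10k'$ and then stays there. During the next $J$ steps, its first coordinate does the same.

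Along a maximal path $\Pi$ with at least one arc, this defines positions $w_\Pi(j)$ for the integers $j$ of an interval $I_\Pi=[j_\Pi^-,j_\Pi^+]$. We also define $w_\Pi$ at the times $j^-_\Pi-1$ and $j^+_\Pi+1$, by leaving the token at rest.

For $2iJ\le j\le(2i+1)J$, the first coordinate of a token is $10k$, where $(i,k)$ is a vertex of its path. For $(2i-1)J\le j\le2iJ$, the same holds for the second coordinate. Since distinct maximal paths share no vertex, this has two consequences:

- at any integer time, two tokens are at distance at least 10 in the maximum norm;
- given $j$ and $w\in\mathbb Z^2$, a few calls to $S$ and $P$ decide whether $w=w_\Pi(j)$ for some $\Pi$, and if so whether $j\in I_\Pi$.

Extend $w_\Pi$ to real times by linear interpolation. The *sleeves*

$$\Sigma_\Pi:=\{(t,w): j^-_\Pi-1\le t\le j_\Pi^++1,\ \|w-w_\Pi(t)\|_\infty\le2\}$$

are compact and pairwise disjoint.

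### 3.2. A system of three equations

Let $L=2^\ell$ be the least power of two with $L\ge100\,TJ$. We work on the torus $(\mathbb R/L\mathbb Z)^3$, with coordinates $(t,w)=(t,u,v)$ in $[-L/2,L/2[$. Put $\xi(t):=\sin(2\pi t/L)$. All points within distance 4 of a sleeve have their coordinates in $[-L/8,L/8]$, where $\xi'\ge4/L$.

Define functions $U=(U_1,U_2)$ and $B$ at the lattice points $(j,w)$ as follows.

- If $\|w-w_\Pi(j)\|_\infty\le4$ for some $\Pi$, then $U(j,w)$ is obtained by applying $\xi$ to the two coordinates of $w_\Pi(j)$. Otherwise $U(j,w):=0$.
- If $\|w-w_\Pi(j)\|_\infty\le2$ and $j\in I_\Pi$ for some $\Pi$, then $B(j,w):=1$. Otherwise $B(j,w):=0$.

By section 3.1, these functions are well defined, and they can be computed to any number of digits in polynomial time.

Let $\varphi(t):=\cos^2(\pi t/2)$ for $|t|\le1$, and $\varphi(t):=0$ otherwise. A periodic lattice function $V$ has the $C^1$ interpolant

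$$\tilde V(t,u,v):=\sum_{j,k,l}V(j,k,l)\,\varphi(t-j)\varphi(u-k)\varphi(v-l).$$

On each unit cube, $\tilde V$ is a convex combination of the values of $V$ at the corners. For $\vartheta=(t,u,v,s)$ with $s\in\mathbb R$, define

$$E(\vartheta):=\Big(\ \xi(u)-\tilde U_1,\quad\xi(v)-\tilde U_2,\quad(3+\xi(t))\tilde B-1-s^2\ \Big). \tag{3.1}$$

The first two equations keep $w$ near a token. The third lifts each path to a closed curve on which $s$ takes both signs. Away from the sink, $s^2$ increases with $t$, so the two sheets join at the source without a turning point of $s$. The next lemma is a quantitative form of this description. Let $\Delta:=\det\partial E/\partial(t,u,v)$.

**Lemma 3.1.** *Suppose that $\|E(\vartheta)\|_\infty\le1/L$. Then $|s|\le2$ and $(t,w)$ lies in a sleeve $\Sigma_\Pi$. Some minor of order 3 of $E'(\vartheta)$ has absolute value at least $L^{-3}$. Moreover $\Delta(\vartheta)\ge L^{-3}$, unless $j_\Pi^+\le t\le j_\Pi^++1$.*

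*Proof.* The third equation gives $|s|\le2$ and $\tilde B\ge1/5$. Let $Q$ be a closed unit cube of the lattice containing $(t,w)$, with time interval $[j,j+1]$. One of its corners has $B=1$; let $\Pi$ be the corresponding path.

Both $w_\Pi(j)$ and $w_\Pi(j+1)$ are defined, and the spatial part of every corner of $Q$ is within distance 4 of both. Hence, on $Q$,

$$\tilde U=(1-\sigma)\,\xi(w_\Pi(j))+\sigma\,\xi(w_\Pi(j+1)),\qquad\sigma:=\sin^2(\pi(t-j)/2),$$

which depends on $t$ only.

As $\xi'\ge4/L$, the first two equations put each coordinate of $w$ within $1/4$ of the interval between the corresponding coordinates of $w_\Pi(j)$ and $w_\Pi(j+1)$. So $w$ is within $5/4$ of both positions, and $(t,w)\in\Sigma_\Pi$. The corners of $Q$ have integer coordinates and are therefore within distance 2 of both positions. Consequently, on $Q$,

$$\tilde B=(1-\sigma)\,\mathbf 1[j\in I_\Pi]+\sigma\,\mathbf 1[j+1\in I_\Pi].$$

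Thus $\Phi:=(3+\xi(t))\tilde B$ also depends on $t$ only. We obtain

$$\Delta=\Phi'(t)\,\xi'(u)\,\xi'(v),\qquad\det\frac{\partial E}{\partial(u,v,s)}=-2s\,\xi'(u)\,\xi'(v).$$

If $j+1\in I_\Pi$, then $\tilde B$ is nondecreasing on $Q$. Hence $\Phi'\ge4/(5L)$ and $\Delta\ge L^{-3}$.

Otherwise $j=j_\Pi^+$ and $\tilde B=1-\sigma$. If $|s|\ge1/2$, the second minor has absolute value at least $16/L^2$. If $|s|<1/2$, the third equation gives $1/5\le\tilde B\le4/5$. Then $\tilde B'=-\pi(\tilde B(1-\tilde B))^{1/2}<-1$, so that $\Phi'\le2\pi/L-2\le-1$ and $|\Delta|\ge16/L^2$. ∎

### 3.3. Polynomial interpolation

By a *program* we mean a list of gates. Each gate is the product of two earlier values, or an affine combination of two earlier values with rational coefficients. The six inputs are the cosines and sines of $2\pi t/L$, $2\pi u/L$ and $2\pi v/L$. The $C^1$ norm is taken with respect to $(t,u,v)$.

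**Lemma 3.2.** *Let $V$ be $U_1$, $U_2$ or $B$, and let $0<\delta<1$. In time polynomial in the size of the SINK instance and in $\log(1/\delta)$, one can build a program whose output $\hat V$ satisfies $\|\hat V-\tilde V\|_{C^1}\le C\delta$ on the torus. Its coefficients, and the values of its gates on the torus, are bounded by $C$.*

*Proof.* We first approximate the sign function. Let $H$ be the $\kappa$-fold iterate of the Newton-Schulz polynomial $\psi(\sigma):=\sigma(3-\sigma^2)/2$. It is odd, and it is increasing and concave from $[0,1]$ onto $[0,1]$. For $0<\sigma<1$,

$$\frac{\psi(\sigma)}{1-\psi(\sigma)}=\frac{\sigma}{1-\sigma}\cdot\frac{3-\sigma^2}{2-\sigma-\sigma^2}\ge\frac32\cdot\frac\sigma{1-\sigma}.$$

With $q:=(2/3)^\kappa$, this gives $1-H(\sigma)\le q/\sigma$. By concavity, $H'(\sigma)\le2(1-H(\sigma/2))/\sigma$. Hence, for $0<|\sigma|\le1$,

$$|\sigma|\,|\operatorname{sign}\sigma-H(\sigma)|\le q,\qquad\sigma^2|H'(\sigma)|\le4q. \tag{3.2}$$

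Write $z=(z_1,z_2,z_3)$ for $(t,u,v)$, and put $\omega(z):=\prod_i\sin^2(\pi z_i/2)$. Sorting the lattice points by the parities of their coordinates, we get

$$\tilde V(z)=\sum_{e\in\{0,1\}^3}W_e(z+e),\qquad W_e(z):=\omega(z)\,V\big(2\lfloor z/2\rfloor+(1,1,1)-e\big).$$

Both $\omega$ and $\nabla\omega$ vanish where $\lfloor z/2\rfloor$ jumps. So $W_e$ is $C^1$, and it and its gradient are $C$-Lipschitz.

Suppose that no $z_i$ is an even integer. The binary digits of $\lfloor z_i/2\rfloor$ modulo $L/2$ are the numbers $b^*=(1-\operatorname{sign}\sigma)/2$, where

$$\sigma=\sin(\pi z_i/2^k),\qquad1\le k\le\ell-1 .$$

These sines are obtained from the inputs by repeated angle doubling. We replace each digit by $b:=(1-H(\sigma))/2\in[0,1]$.

Take a circuit of NAND gates that computes, from the digits, the value of $V$ occurring in $W_e$ to within $\delta$. Let it give this value in the form $-1+\sum_{i\ge0}2^{-i}o_i$ with output bits $o_i$. Replacing each NAND by $1-b'b''$ yields a program $\Psi$. On the unit cube its gates remain bounded, and its partial derivatives are bounded by a number $G$ of polynomial length, which does not depend on $\kappa$.

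For each of the sines above, $|\sin(\pi z_i/2)|\le L|\sigma|$. Therefore $\omega\le L^2\sigma^2$ and $\|\nabla\omega\|_\infty\le\pi L|\sigma|$. By (3.2), the three quantities

$$\omega\,|b-b^*|,\qquad\|\nabla\omega\|_\infty|b-b^*|,\qquad\omega\,\|\nabla b\|_\infty$$

are at most $\pi L^2q$. It follows that

$$\|\omega\,\Psi(b)-W_e\|_{C^1}\le C(\delta+\ell GL^2q),$$

first off the jumps and then everywhere by continuity. A polynomially large $\kappa$ makes this at most $C\delta$.

It remains to shift the argument by $e$, which is a rotation of some pairs of inputs by the angle $2\pi/L$. We use instead a rotation with rational coefficients, corresponding to a shift within $\delta$ of 1. By the Lipschitz bounds on $W_e$, this adds an error of at most $C\delta$. ∎

### 3.4. The quadratic constraints

**Theorem 3.3.** *Fix a rational $\beta\in\,]0,1[$. From an instance of SINK, one can compute in polynomial time regular data $(f,c,y,R,\eta)$, with $f(x)=x_n$ and $c$ of degree two, such that:*

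*(i) $g(y)>\beta$;*

*(ii) from any rational $x\in X$ with $g(x)\le\beta$, a sink can be computed in polynomial time;*

*(iii) if, in addition, $x$ lies in the connected component of $y$ in $X$, this sink ends the path issued from $(0,0)$.*

*Proof.* We choose successively an accuracy $\delta$, a scale $\Lambda$, and then $R$, $\eta$ and $y$.

*The equations.* Let $\hat E$ be (3.1) with $\tilde U,\tilde B$ replaced by the programs $\hat U,\hat B$ of Lemma 3.2. The entries of $E'$ are bounded by $C$ for $|s|\le2$. So we can take for $\delta$ a small constant multiple of $L^{-3}$ such that $\|\hat E-E\|_\infty\le1/(4L)$, and such that the minors of order 3 of $\hat E'$ and $E'$ differ by at most $L^{-3}/2$ for $|s|\le2$.

The variables $x$ are three pairs $(p_i,q_i)$ standing for the cosines and sines, one variable for each gate, and a last variable $x_n=\Lambda s$ with $\Lambda\ge1$. The map $c^0$ has the following components:

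- the three functions $p_i^2+q_i^2-1$;
- for each gate, its variable minus its defining expression;
- the three components of $\hat E$, written with these variables.

There are $n-1$ components, all of degree at most two. The zero set of the first $n-4$ is parametrized by a smooth map $\chi(\vartheta)$, and $c^0(\chi(\vartheta))=(0,\hat E(\vartheta))$. The final map $c$ will differ from $c^0$ by a constant, which does not affect $\zeta$ or $g$.

*The reduced gradient.* Let $Y$ be the matrix whose $n-4$ columns are the three radial unit vectors of the pairs $(p_i,q_i)$ and the coordinate vectors of the gate variables. The square matrix $(Y,\chi')$ has the constant determinant $\pm\Lambda(2\pi/L)^3$. At $x=\chi(\vartheta)$, for any $v\in\mathbb R^n$,

$$\begin{pmatrix}A\\v^T\end{pmatrix}(Y,\chi')=\begin{pmatrix}D&0\\ *&\hat E'\\ *&v^T\chi'\end{pmatrix},$$

where $D$ is lower triangular with diagonal $(2,2,2,1,\dots,1)$. Let $\hat\zeta\in\mathbb R^4$ be the vector of cofactors of $\hat E'$. Take determinants, and change the sign of the first equation if necessary. We get

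$$\zeta(\chi(\vartheta))=\frac{8}{\Lambda}\Big(\frac L{2\pi}\Big)^3\chi'(\vartheta)\,\hat\zeta(\vartheta). \tag{3.3}$$

Suppose that $\|E(\vartheta)\|_\infty\le1/L$, and let $\Pi$ be given by Lemma 3.1. Then $\|\hat\zeta\|\ge L^{-3}/2$. The singular values of $\chi'$ are at least $2\pi/L$, so

$$\|\zeta(\chi(\vartheta))\|\ge1/(10L\Lambda). \tag{3.4}$$

The last coordinate of $\chi'\hat\zeta$ is $\Lambda\hat\zeta_4$, and $\hat\zeta_4\ge L^{-3}/2$ unless $t\in[j^+_\Pi,j^+_\Pi+1]$. The other coordinates form a vector of norm at most $K_1:=C^n$, independently of $\Lambda$, because the bound on the derivatives grows by at most a constant factor at each gate. Choose a rational $\Lambda\ge4L^3K_1/(1-\beta)$. Since $f(x)=x_n$, (3.3) gives

$$g(\chi(\vartheta))\ge1-\frac{2L^3K_1}{\Lambda}\ge\frac{1+\beta}2\qquad\text{unless }t\in[j^+_\Pi,j^+_\Pi+1]. \tag{3.5}$$

*The tube.* The point $\vartheta_0:=(0,0,0,\sqrt2)$ satisfies $E(\vartheta_0)=0$. It lies above the sleeve of the path $\Pi_0$ issued from $(0,0)$. Given a small $\eta>0$, evaluate the programs with enough digits to obtain a rational $y$ such that

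$$\|y-\chi(\vartheta_0)\|\le\eta,\qquad\|c^0(y)-c^0(\chi(\vartheta_0))\|\le\eta .$$

Put $c:=c^0-c^0(y)$, so that $c(y)=0$.

Let $x\in X$. The first $n-4$ components of $c^0(x)$ are at most $2\eta$ in absolute value. Normalize the three pairs $(p_i,q_i)$ and put $s:=x_n/\Lambda$. This defines a point $\vartheta(x)$, which depends continuously on $x$.

Errors grow by at most a constant factor at each gate, as long as they remain below 1. So there is $K_2=C^n$ such that, for $\eta\le1/K_2$,

$$\|x-\chi(\vartheta(x))\|\le K_2\eta .$$

The points $x$ and $\chi(\vartheta(x))$ have the same last coordinate. The last three equations therefore give $\|\hat E(\vartheta(x))-\hat E(\vartheta_0)\|_\infty\le CK_2\eta$, whence

$$\|E(\vartheta(x))\|_\infty\le1/(2L)+CK_2\eta .$$

For small $\eta$ this is at most $1/L$, and Lemma 3.1 applies. In particular $|s|\le2$, so that $x$ and $\chi(\vartheta(x))$ have norm less than $R:=Cn+2\Lambda$.

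On the ball of radius $R$, the map $\zeta$ has a Lipschitz constant of polynomial length. In view of (3.4), we can therefore choose $\eta$ of polynomial length so small that all $x\in X$ satisfy

$$\|\zeta(x)\|>\eta,\qquad|g(x)-g(\chi(\vartheta(x)))|<(1-\beta)/2. \tag{3.6}$$

The instance is thus regular.

*Decoding.* The time coordinate of $\vartheta(y)$ is close to 0, whereas $j^+_\Pi\ge2J$ for every path. So (3.5) and (3.6) give (i).

If $x\in X$ and $g(x)\le\beta$, the same inequalities show that $\vartheta(x)$ lies above a sleeve $\Sigma_\Pi$, with $t\in[j_\Pi^+,j_\Pi^++1]$. If $(i,k)$ is the sink that ends $\Pi$, this means $|t-2iJ|\le1$ and $|u-10k|\le2$. Computing $t$ and $u$ to within 1 determines $(i,k)$, which proves (ii).

Finally, the sleeves are compact, pairwise disjoint and finite in number, and $\vartheta(\cdot)$ is continuous. The component of $y$ in $X$ is therefore mapped above the single sleeve $\Sigma_{\Pi_0}$. This proves (iii). ∎

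## 4. Complexity results

The two reductions combine into the following classification.

**Theorem 4.1 (arbitrary solutions).** *STATIONARY, WOLFE and STRONG WOLFE are complete for SOPL = PLS ∩ PPADS. They remain so for regular instances with $f(x)=x_n$ and constraints of degree two, and for any fixed rational values $0<\epsilon<1$ and $0<\alpha_1<\alpha_2<1$. The radius $R$ and the tolerance $\eta$ are part of the input, in binary.*

*Proof.* Membership is Theorem 2.2. For hardness, apply Theorem 3.3 with $\beta=\epsilon$ or $\beta=\alpha_2$. There are no exceptional points, and $0<g(y)\le1$. So a solution of any of the three problems satisfies $g(x)\le\beta$ and yields a sink. ∎

Thus none of these problems has a polynomial time algorithm unless every problem of SOPL, and hence of CLS, has one. If one of them belonged to PPAD, then SOPL would equal CLS. If one of them were PLS-hard, then PLS would be contained in PPADS. Each of these last two conclusions fails relative to an oracle.

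The search (1.3)-(1.4) asks for more, since it stays on the branch of the curve through $y$.

**Theorem 4.2 (connected solutions).** *Require in addition that $x$ lie in the connected component of $y$ in $X$. Then each of the three problems can be solved in polynomial space and is PSPACE-hard, under the same restrictions as in Theorem 4.1.*

*Proof.* The upper bound is in Theorem 2.2. For the lower bound we use the following result of Papadimitriou (1994); see also Goldberg, Papadimitriou and Savani (2013). Given successor and predecessor circuits for a directed graph on $N$ vertices with in-degrees and out-degrees at most one, and given a source 0, it is PSPACE-hard to find the end of the path issued from 0.

Take $T:=N$ and repeat the arcs of this graph between each two consecutive layers. In the resulting instance of SINK, the path issued from $(0,0)$ ends at a copy of the vertex sought. Apply Theorem 3.3 (iii). ∎

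We conclude with some remarks on the scope of these theorems.

1) The hardness proofs do not use the decrease condition (2.1). Take $\alpha_2<\beta<1$ in Theorem 3.3. A sufficiently accurate rational approximation, with polynomially many digits, of any point $x(\tau)$ satisfying (1.4) then meets the hypotheses of (iii). Computing the point prescribed by (1.3)-(1.4) is therefore PSPACE-hard.

2) Leaving the curve under the control of a large penalty does not remove the difficulty. On the instances of Theorem 3.3, let $\theta:=f+(2R/\eta)\|c\|$. Any $x$ with $\|x\|\le R$ and $\theta(x)\le\theta(y)$ belongs to $X$. So a procedure that returns such a point with $g(x)g(y)\le\alpha_2g(y)^2$ solves SINK, whatever path it follows. This covers piecewise linear searches on $\theta$.

3) When $f(x)=x_n$, the stationary points are the turning points of the system $c=0$ with respect to the parameter $x_n$. Theorem 4.1 thus also classifies the approximate location of a turning point in the numerical continuation of quadratic systems.

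4) The lower bounds concern the worst case and use an exponentially small $\eta$. In the hard instances, $A$ is shown to have full rank on the tube, whereas Gilbert (1988) assumes full rank on a convex open set. We do not know whether the problems remain SOPL-hard for quadratic constraints under that stronger assumption.
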